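\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{known}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\s}{\bm{s}}
\newcommand{\n}{\bm{n}}
\newcommand{\m}{\bm{m}}
\newcommand{\kk}{\bm{k}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\trdeg}{trdeg}

\title{Rigidity of exact recursive predictive inference for discrete data}
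\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive predictive rules replace posterior computation with a fixed updating formula. Smoothing rules such as Metropolis-adjusted Dirichlet sequences give up exchangeability, and one may ask whether a better formula or learning rate would make them exactly Bayesian. We answer this question for $d$ categories and priors whose support has an interior point. We allow any update built from arithmetic operations, roots and comparisons. It may store $d$ real numbers, as many as the P\'olya urn, or, for $d\ge3$, act on the current predictive through one arbitrary, possibly data-dependent, weight. If the resulting sequence is exchangeable, we prove that its predictive probabilities are rational functions of the counts. The prior is then a finite linear combination of P\'olya tree kernels. In particular, Dirichlet process mixtures of Poisson kernels and logistic normal priors admit no such recursion. The conclusion fails with $d+1$ stored numbers. The proof shows that an exact recursion is periodic modulo primes, and then applies a known case of Grothendieck's $p$-curvature conjecture.
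\end{abstract}

\section{Introduction}

Bayesian prediction for discrete data is simple under a Dirichlet process (\textsc{dp}) prior. The predictive mass function $p_n(y)=\mathbb P(Y_{n+1}=y\mid y_{1:n})$ is obtained from $p_{n-1}$ by moving a fraction $(\alpha+n)^{-1}$ of the mass to $y_n$ \citep{BM73}. This rule shares no information between nearby values. Priors that do, such as \textsc{dp} mixtures and logistic Gaussian processes, are usually handled by simulation. \citet{ARD25} observe that it is unclear how to obtain a prior that smooths while remaining as simple and flexible as the \textsc{dp}. They turn instead to recursions of the form
\begin{equation}
p_n=(1-w_n)\,p_{n-1}+w_n\,k(\cdot\mid y_n;p_{n-1}),
\label{eq:mad}
\end{equation}
with $k$ a Metropolis--Hastings kernel targeting $p_{n-1}$. Their Metropolis-adjusted Dirichlet (\textsc{mad}) sequences are conditionally identically distributed \citep{BPR04}, but depend on the order of the data. The same compromise is made by \citet{SM78}, \citet{NZ99}, \citet{HMW18} and \citet{FHW23}.

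It is not obvious that the compromise is needed. Exchangeability amounts to a system of functional equations for the update \citep{FLR00}, and one could try to solve them by changing the acceptance probability, adding terms that are nonlinear in $w_n$, or learning $w_n$ from the data. Moreover, simple recursions routinely compute quantities that have no closed form. An exact recursion might therefore exist for a prior whose marginal likelihood is intractable.

In this paper we show that this does not happen. Suppose that an exchangeable sequence on $d$ categories, with a nondegenerate prior, can be updated by an algebraic formula that stores no more numbers than the P\'olya urn. Then the recursion can be solved explicitly: its predictive probabilities are rational functions of the counts. For $d\ge3$, the same holds for every algebraic update of the form $p_n=\Phi_{y_n}(p_{n-1},w_n)$, whatever the weights. We do not assume that the prior has a density, or that the stored numbers have any statistical meaning. To make the answer explicit, we also identify the priors that remain.

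Earlier characterizations prescribe how the predictive depends on the data. The Dirichlet prior is characterized by the sufficientness postulate \citep{J32,Z82} and by linearity of the posterior mean \citep{DY79}; \citet{WM97} give a predictive characterization of P\'olya trees. Closest to our question are \citet{B23} and \citet{SS24}, who determine the exchangeable urns with a fixed reinforcement kernel. Their predictive is a ratio of linear functions of the counts by construction, so their results do not cover a kernel that depends on $p_{n-1}$, as in \eqref{eq:mad}. For binary data, \citet{G26} studies the rational rules induced by polynomial prior densities. In our setting the dependence on the counts is unknown, and the main difficulty is to prove that it is not transcendental. We do so by reducing Bayes' rule modulo primes and applying an algebraicity theorem of \citet{A89}.

\section{Exact algebraic recursions}

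Let $\Y=\{1,\dots,d\}$ with $d\ge2$, which covers censored counts and multivariate binary data. Let $(Y_n)_{n\ge1}$ be exchangeable with prior $\Pi$, and let $\n=(n_1,\dots,n_d)$ be the counts of $y_{1:n}$. We call $\Pi$ \emph{nondegenerate} if it is concentrated on the open simplex and its support has an interior point in the simplex.

A map is semialgebraic if its graph is a finite Boolean combination of sets defined by real polynomial inequalities. This includes every formula made of real constants, arithmetic operations, roots, minima, maxima and case distinctions.

\begin{definition}
The predictive rule admits an \emph{algebraic recursion with memory $q$} if there are $z_0\in\R^q$ and semialgebraic maps $\Phi_1,\dots,\Phi_d,H$ such that, for every sample,
\[
z_n=\Phi_{y_n}(z_{n-1})\in\R^q,\qquad p_n=H(z_n).
\]
It admits a \emph{weighted recursion} if there are semialgebraic maps $\Phi_1,\dots,\Phi_d$ such that, for every sample,
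\[
p_n=\Phi_{y_n}(p_{n-1},w_n),
\]
where $w_n\in\R$ is an arbitrary function of $n$ and $y_{1:n-1}$.
\end{definition}

The P\'olya urn has memory $d$. The \textsc{mad} update is a weighted recursion for every base kernel and every sequence of weights. It remains so if the acceptance probability is replaced by any semialgebraic function of $p_{n-1}$ and $w_n$. Taking $w_n=n$ gives all algebraic formulas in $n$ and $p_{n-1}$. Some restriction on the maps is necessary, since with an arbitrary $H$ the counts are a state for every prior.

\subsection{Rigidity of exchangeable recursions}

We say that the predictive rule is \emph{rational} if there are polynomials $Q\ne0$ and $Q_1,\dots,Q_d$ such that $Q(\n)p_n(y)=Q_y(\n)$ for every $y$ and every sample.

\begin{theorem}\label{th:memory}
Let $(Y_n)_{n\ge1}$ be exchangeable with a nondegenerate prior. Every algebraic recursion for its predictive rule has memory at least $d$. One with memory $d$ exists if and only if the rule is rational.
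\end{theorem}

In a weighted recursion, no formula is given for the weights. With at least three categories, exchangeability supplies the missing relations.

\begin{theorem}\label{th:weight}
Let $d\ge3$ and let $(Y_n)_{n\ge1}$ be exchangeable with a nondegenerate prior. If its predictive rule admits a weighted recursion, then it is rational.
\end{theorem}

The proofs are in Appendix~\ref{app}, and have three stages. First, the behaviour of the recursion in large samples shows that $\Pi$ has, on an open set, a density whose logarithm has algebraic second derivatives. This does not yet exclude, for example, logistic normal priors. Second, the recursion can be reduced modulo a large prime $\ell$, and we show that $\ell$ successive updates with the same observation then return the state to where it started. By Andr\'e's theorem, this periodicity forces the first derivatives of the log density to be algebraic as well. Third, the posterior moments consequently satisfy linear recurrences, from which we recover the counts as algebraic functions of the moments and deduce rationality.

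\subsection{On the form of the prior}

Write $p(A)=\sum_{y\in A}p(y)$. A \emph{tree} is a family of nonempty proper subsets of $\Y$, any two of which are nested or disjoint.

\begin{definition}
A \emph{P\'olya forest} is a prior with density
\begin{equation}
\sum_{j=1}^J\lambda_j\prod_{A\in\mathcal T_j}p(A)^{c_{jA}},
\label{eq:forest}
\end{equation}
where the $\mathcal T_j$ are trees, the $\lambda_j$ and $c_{jA}$ are real, and $c_{iA}-c_{jA}\in\Z$ for all $i,j,A$. Here $c_{jA}=0$ when $A\notin\mathcal T_j$.
\end{definition}

When integrable, each product in \eqref{eq:forest} is proportional to a finite P\'olya tree, or Dirichlet tree, density \citep{D91,MSW92}. Only the sum is required to be nonnegative and integrable.

\begin{proposition}\label{pr:forest}
A nondegenerate prior has a rational predictive rule if and only if it is a P\'olya forest.
\end{proposition}

Theorems~\ref{th:memory} and~\ref{th:weight} therefore restrict exact recursions to this class. The next corollary applies this to two standard smoothing priors.

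\begin{corollary}\label{cor:none}
Let $d\ge3$. The following priors admit neither a weighted recursion nor an algebraic recursion with memory $d$:
\begin{itemize}
\item[$(a)$] every nondegenerate prior whose support is not the whole simplex, including the \textsc{dp} mixture of Poisson kernels censored at $d-1$, with a base measure of full support on $(0,\infty)$;
\item[$(b)$] every nonsingular logistic normal prior.
\end{itemize}
\end{corollary}

For updates that are linear in the weight, a preliminary step of the proof already leaves only one possibility.

\begin{corollary}\label{cor:mad}
Let $d\ge3$. Suppose that an exchangeable sequence with a nondegenerate prior satisfies \eqref{eq:mad}, with $k$ semialgebraic and $w_n\in(0,1)$ any function of $n$ and $y_{1:n-1}$. Then it is a Dirichlet sequence.
\end{corollary}

\subsection{Illustrative examples}

P\'olya forests can smooth, by averaging over trees. For $a,\lambda>0$ and an integer $b\ge1$, consider the product partition model \citep{H90} with density proportional to
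\[
\prod_y p(y)^{a-1}\sum_{\mathcal T}\prod_{\{y,y+1\}\in\mathcal T}\lambda\,\frac{\{p(y)p(y+1)\}^b}{\{p(y)+p(y+1)\}^{2b}},
\]
where $\mathcal T$ ranges over families of disjoint adjacent pairs. This prior favours similar probabilities at neighbouring values. Put $s_y=a+n_y$, let $e_y$ be the $y$th unit vector, and let $(s)_b$ be the rising factorial. Then
\[
p_n(y)=\frac{s_y}{da+n}\,\frac{Z_d(\s+e_y)}{Z_d(\s)},\qquad
Z_j=Z_{j-1}+\lambda\frac{(s_{j-1})_b(s_j)_b}{(s_{j-1}+s_j)_{2b}}Z_{j-2},\qquad Z_0=Z_1=1.
\]

The bound on the memory in Theorem~\ref{th:memory} cannot be raised. Take the density proportional to $e^{cp(1)}$, with $c\ne0$. It is not a forest, because the logarithmic derivative of \eqref{eq:forest} along a generic line is a rational function vanishing at infinity. Integration by parts shows that the posterior second moment of $p(1)$ is
\[
p_n(1)+c^{-1}\{n_1+1-(n+d)p_n(1)\}.
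\]
This determines $p_{n+1}(1)$ rationally from $\n$ and $p_n(1)$. The other probabilities are proportional to $n_y+1$. Hence $(\n,p_n(1))$ is the state of an algebraic recursion with memory $d+1$.

\begin{remark}
Theorem~\ref{th:weight} fails for $d=2$. In that case every prior admits a weighted recursion, with $w_{n+1}$ equal to the posterior variance of $p(1)$.
\end{remark}

\section{Discussion}

If simplicity means an algebraic update with the memory of the P\'olya urn, the nondegenerate priors as simple as the \textsc{dp} are exactly the P\'olya forests. A kernel rule such as \eqref{eq:mad} cannot be made exchangeable within the nondegenerate class, except by turning it into a Dirichlet sequence. This gives a mathematical reason for relaxing exchangeability when designing recursive smoothers.

Our results concern finite spaces. They do not cover updates that apply transcendental functions to the state, or several unrelated tuning sequences. It also remains open which priors admit an algebraic recursion with finite memory larger than $d$. The exponential example suggests a connection with densities that solve linear differential equations with polynomial coefficients.

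\appendix
\section{Proofs}\label{app}

\subsection{Preliminary results}

We use two published theorems. A function or power series is \emph{algebraic} if it is algebraic over the rational functions of its arguments.

\begin{known}[\citealp{A89,A04}]\label{th:andre}
Let $\mathcal R\subset\C$ be a finitely generated ring. Let $h\in\C[[z_1,\dots,z_d]]$ have first partial derivatives that are algebraic and have coefficients in $\mathcal R$. Suppose that $\partial_y^\ell h\equiv0\pmod{\mathfrak p}$ for every $y$ and every maximal ideal $\mathfrak p$ of $\mathcal R$, where $\ell$ is the characteristic of $\mathcal R/\mathfrak p$. Then $h$ is algebraic.
\end{known}

This is the $p$-curvature conjecture for the unipotent connection defined by the closed algebraic form $\dd h$. Over number fields, see \citet[Th\'eor\`eme~2.6 and Section~3.4]{CL02} and \citet[Theorem~2.9]{B01}. The finitely generated case follows by specialization: over a dense open set of parameters, the de Rham class of the form is a section of a vector bundle, and it vanishes at all algebraic points.

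\begin{known}[Ore--Sato; Theorem 7 in \citealp{CK19}]\label{th:ore}
Let $g_1,\dots,g_d\in\C(\s)$ be nonzero, with $g_y(\s)g_z(\s+e_y)=g_z(\s)g_y(\s+e_z)$. Then $g_y=\mu_y\Psi(\s+e_y)/\Psi(\s)$, where the $\mu_y$ are constants and $\Psi$ is a rational function times finitely many factors $\Gamma(v\cdot\s+a)^{\pm1}$, with $v\in\Z^d$ and $a\in\C$.
\end{known}

We also use Eisenstein's theorem: the coefficients of an algebraic power series lie in a finitely generated ring. In several variables it holds because such a series is a component of the solution of a polynomial system with invertible Jacobian \citep{AM65}.

Throughout, $\Pi$ is nondegenerate, $\N=\{0,1,\dots\}$ and $|\s|=\sum_ys_y$. On $\mathbb H=\{\s\in\C^d:\operatorname{Re}s_y>0\text{ for all }y\}$ define
\[
M(\s)=\int p^{\s}\,\Pi(\dd p),\qquad \nu_{\kk}(\s)=\frac{M(\s+\kk)}{M(\s)}\quad(\kk\in\N^d),\qquad \rho_y=\nu_{e_y},
\]
where $p^{\s}=\prod_yp(y)^{s_y}$. For real $\s$, the $\nu_{\kk}$ are the moments of $\Pi_{\s}\propto p^{\s}\Pi$. They extend continuously to $[0,\infty)^d$, and $p_n=\rho(\n)$. Let $C_{yz}=\nu_{e_y+e_z}-\rho_y\rho_z$ and let $\sigma_yg(\s)=g(\s+e_y)$. Bayes' rule reads
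\begin{equation}
\nu_{\kk+e_y}=\rho_y\,\sigma_y\nu_{\kk},\qquad \sigma_y\rho_z-\rho_z=C_{yz}/\rho_y.
\label{eq:bayes}
\end{equation}
With $V(x)=\operatorname{diag}(x)-xx^\top$, define $u$ and $\m$ by
\[
\tr C=\frac{\tr V(\rho)}{u+1},\qquad \m=u\rho.
\]
For real $\s$ we have $u>0$, and $\m$ is the parameter of the Dirichlet law with the same mean and total variance as $\Pi_{\s}$. Let $\K_j$ be the field generated over $\C$ by the $\nu_{\kk}$ with $|\kk|\le j$, and let $\K=\bigcup_j\K_j$. By \eqref{eq:bayes}, $\sigma_y\K_j\subseteq\K_{j+1}$. Transcendence degrees are taken over $\C$.

\begin{lemma}\label{le:unique}
A polynomial relation among the $s_y$ and the $\nu_{\kk}$ that holds at all positive integer points holds identically. An element of $\K(\s)$ fixed by every $\sigma_y$ is constant.
\end{lemma}
\begin{proof}
A holomorphic function of polynomial growth on $\mathbb H$ that vanishes on $\s_0+\N^d$ is zero. To see this, divide by a power of $\prod_y(1+s_y)$ and apply the Blaschke condition to one variable at a time. Since $|M|\le1$, every element of $\K(\s)$ is a quotient of two holomorphic functions of polynomial growth. Both claims follow on clearing denominators.
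\end{proof}

Fix a ball $U$ whose closure lies in the interior of the support, within the open simplex. \emph{In the cone} means for real $\s$ with $\s/|\s|\in U$, uniformly as $|\s|\to\infty$. We replace $U$ by a smaller ball finitely many times. The function $\sum_yx_y\log p(y)$ has its unique maximum at $p=x$. Hence, in the cone, $\Pi_{\s}$ gives exponentially small mass outside any ball of fixed radius around $\s/|\s|$. In particular,
\begin{equation}
\nu_{\kk}=(\s/|\s|)^{\kk}+o(1),\qquad u\to\infty.
\label{eq:cons}
\end{equation}

\begin{lemma}\label{le:puiseux}
The functions $\rho_1,\dots,\rho_{d-1},u$ are algebraically independent. Let $g\in\K$ be real and continuous on $(0,\infty)^d$ and algebraic over $\C(\rho,u)$. After shrinking $U$, there is an integer $r\ge1$ such that, in the cone,
\[
g=\sum_{j\ge j_0}a_j(\rho)\,u^{-j/r}.
\]
For large $u$ the series converges uniformly on a complex neighbourhood of $\overline U$. The $a_j$ are real analytic, algebraic and uniquely determined.
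\end{lemma}
\begin{proof}
By \eqref{eq:cons}, the coefficients of such a series, or of a polynomial in $u$, are recovered successively as limits along rays. This gives independence, uniqueness and reality.

Shrink $U$ so that the leading coefficient and the discriminant of the minimal polynomial of $g$ do not vanish for $\rho$ in a polydisc containing $\overline U$ and $|u|$ large. For some $r$, the roots are then distinct holomorphic functions of $(\rho,u^{-1/r})$, with at most a pole at $u^{-1/r}=0$. Their Laurent coefficients are algebraic. The part of the cone beyond a fixed level is connected, so $g$ follows a single root there.
\end{proof}

We use a common $r$ for the finitely many functions that we expand.

\begin{lemma}\label{le:cov}
If $\trdeg\K_2\le d$, then $C=u^{-1}V(\rho)+O(u^{-1-1/r})$ in the cone.
\end{lemma}
\begin{proof}
Since $|C_{yz}|\le\tr C\le1/u$, Lemma~\ref{le:puiseux} gives this expansion with a symmetric matrix $C^0(\rho)$ in place of $V(\rho)$, where $\tr C^0=\tr V$. Suppose that row $y$ of $C^0(x)$ is nonzero. Sum the increments \eqref{eq:bayes} over $\lfloor\eta t\rfloor$ steps from $tx$ in direction $e_y$. By \eqref{eq:cons}, the sum tends to $\eta(e_y-x)/(1+\eta)$ as $t\to\infty$. For small $\eta$ and large $t$, every increment makes an arbitrarily small angle with that row. The row is therefore a nonzero multiple of $e_y-x$. It has no zero entries, so by symmetry all rows are nonzero and have this form. Symmetry now gives $C^0(x)\propto V(x)$, and the trace fixes the factor.
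\end{proof}

\subsection{Proof of Theorem~\ref{th:memory}}

Suppose that there is an algebraic recursion with memory $q$. The number $\nu_{\kk}(\n)$ is the predictive probability of a specified string with counts $\kk$, so it is a semialgebraic function of $z_n$. Semialgebraic maps do not increase dimension. Thus any $q+1$ of the $\nu_{\kk}$ satisfy a nonzero polynomial relation at all integer points. Lemmas~\ref{le:unique} and~\ref{le:puiseux} give
\[
d\le\trdeg\K\le q.
\]
If the rule is rational, then $\rho$ is a rational function by Lemma~\ref{le:unique}. Its continuous extension to $[0,\infty)^d$ is semialgebraic, so $z_n=\n$ gives a recursion with memory $d$.

For the rest of this subsection we assume $\trdeg\K=d$, and we prove that $\rho$ is rational. We regard $a(\rho)u^{-\gamma}$ as a homogeneous function of $\m$ of degree $-\gamma$. For functions of $x\in\R^d$, write $\partial_y=\partial/\partial x_y$ and $\theta_y=x_y\partial_y$.

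\begin{lemma}\label{le:density}
There are real analytic functions $h_1,\dots,h_d$ on the cone over $U$, homogeneous of degree zero and with algebraic first derivatives, such that
\begin{equation}
\sigma_ym_z=m_z+\delta_{yz}+(\partial_yh_z)(\m)+O(u^{-1-1/r}).
\label{eq:normal}
\end{equation}
On $U$, the prior has density $f(p)/\prod_yp(y)$, where $f>0$ is homogeneous of degree zero and
\begin{equation}
\theta_z\log f=h_z^*:=h_z-\frac{x_z}{|x|}\sum_yh_y.
\label{eq:score}
\end{equation}
\end{lemma}
\begin{proof}
\emph{First order.} After shrinking $U$, Lemma~\ref{le:puiseux} shows that $\sigma_1u-u$ is zero or has constant sign in the cone. By Lemma~\ref{le:cov}, $\sigma_1\rho_1-\rho_1=\{1-\rho_1+o(1)\}/u$. Sum this over the $\lfloor\eta|\s|\rfloor$ steps in direction $e_1$ that precede $\s$, and over those that follow it. By \eqref{eq:cons}, the average of $1/u$ over either stretch is $\{1+O(\eta)+o(1)\}/|\s|$. By monotonicity, $1/u(\s)$ lies between the two averages. Hence $u\sim|\s|$ and $\m=\s+o(|\s|)$.

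The function $E_{yz}=\sigma_ym_z-m_z-\delta_{yz}$ is the increment of $m_z-s_z$. If its expansion had a leading term of nonnegative degree, summing over $\lfloor\eta|\s|\rfloor$ steps in a region where that term is nonzero would contradict $\m-\s=o(|\s|)$. So all its terms have negative degree.

\emph{Second order.} If all the $E_{yz}$ vanish, put $\kappa_{yz}=0$. Otherwise, let $-\gamma<0$ be the largest degree occurring in any of them, and let $\kappa_{yz}$ be the term of that degree. Comparing terms of degree $-\gamma-1$ in $\sigma_a\sigma_ym_z=\sigma_y\sigma_am_z$ gives
\begin{equation}
\partial_a\kappa_{yz}=\partial_y\kappa_{az}.
\label{eq:closed}
\end{equation}
Put $\tilde\kappa_{yz}=\kappa_{yz}-\rho_z\sum_a\kappa_{ya}$. From \eqref{eq:bayes} and $\rho=\m/|\m|$,
\[
(u+1)C_{yz}=V_{yz}(\rho)+\rho_y\tilde\kappa_{yz}+o(u^{-\gamma}).
\]
The matrix $(m_y\tilde\kappa_{yz})$ is therefore symmetric and has zero row and column sums. By the definition of $u$, it also has zero trace. The column sums give $\sum_ym_y\kappa_{yz}=\rho_zg$, where $g=\sum_{y,z}m_y\kappa_{yz}$. Differentiating, and using \eqref{eq:closed} and Euler's identity, we obtain
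\[
(1-\gamma)\kappa_{az}=\partial_a(\rho_zg),\qquad\text{hence}\qquad(1-\gamma)\,m_a\tilde\kappa_{az}=g\,V_{az}(\rho).
\]
Taking traces gives $g=0$, and then $\gamma=1$. By \eqref{eq:closed}, $\kappa_{yz}=\partial_yh_z$ for some $h_z$, which is homogeneous of degree zero since $g=0$. This proves \eqref{eq:normal}.

\emph{The density.} A function on the lattice points of the cone whose increments are $O(|\n|^{-1-1/r})$ equals a constant plus $O(|\n|^{-1/r})$ on a smaller cone. Indeed, two points of that cone with totals in $[t,2t]$ are joined within the larger cone by $O(t)$ steps through points with totals of order $t$. Apply this to $\m-\n-h(\m)$ and absorb the constant in $h$. We obtain
\begin{equation}
\m(\n)=\n+h(\n)+O(|\n|^{-1/r}),\qquad |\n|\rho_z(\n)=n_z+h^*_z(\n)+O(|\n|^{-1/r}).
\label{eq:second}
\end{equation}
We have $\sum_zh_z^*=0$, and $\theta_yh_z^*=x_y\tilde\kappa_{yz}-V_{yz}(x/|x|)\sum_ah_a$ is symmetric in $y,z$. Thus \eqref{eq:score} has a positive solution $f$ of degree zero.

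Let $F(\n)=M(\n)\Gamma(|\n|)/\prod_y\Gamma(n_y)$, so that $\sigma_zF/F=|\n|\rho_z/n_z$. By \eqref{eq:second}, the increments of $\log(F/f)$ are $O(|\n|^{-1-1/r})$. After rescaling $f$, we have $F/f\to1$ in the cone. The probability of observing the counts $\n$ in a sample of size $n$ is $n^{1-d}F(\n)/\prod_y(n_y/n)$. The law of $\n/n$ converges weakly to $\Pi$, which gives the stated density.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{le:prime}
The functions $h_z$ are algebraic.
\end{lemma}
\begin{proof}
\emph{An integral model.} Fix $x^0\in U$ and use the coordinates $\tau=u^{-1/r}$ and $\xi=(\rho_y-x^0_y)_{y<d}$. By \eqref{eq:normal},
\[
\sigma_y\tau=\tau\{1+O(\tau^r)\},\qquad\sigma_y\xi=\xi+O(\tau^r)
\]
are algebraic power series in $(\tau,\xi)$. By Eisenstein's theorem, their coefficients lie in a finitely generated ring $\mathcal R$, which we take to contain $1/r$ and the coordinates of $x^0$. Substitution makes each $\sigma_y$ an endomorphism of $\mathcal R[[\tau,\xi]]$ and of $\mathcal R[[\tau,\xi]][\tau^{-1}]$. By \emph{order} we mean order in $\tau$. The operator $\sigma_y-1$ raises orders by at least $r$.

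Expansions are unique, so identities in the cone are identities of series. In particular, the $\sigma_y$ commute, and so do the operators $S_y=\rho_y\sigma_y$. Moreover,
\begin{equation}
\nu_{\kk}=S^{\kk}1\in\mathcal R[[\tau,\xi]],\qquad \Big(\sum_yS_y\Big)\nu_{\kk}=\nu_{\kk}.
\label{eq:mart}
\end{equation}

\emph{A nonzero Wronskian.} For real $\s$, the sequences $(\partial_{\s}^\alpha\nu_{\kk})_{\kk\in\N^d}$, with $|\alpha|\le d$, are linearly independent. Indeed, a nontrivial linear combination has the form $\int p^{\kk}L(\log p)\,\Pi_{\s}(\dd p)$, with $L$ a nonzero polynomial in $d$ variables. If it vanished for every $\kk$, then $L(\log p)$ would vanish on the support, and hence on the open simplex. Analytic continuation around $p(d)=0$ adds arbitrary multiples of $2\pi i$ to the last argument and leaves the others unchanged. This forces $L=0$, a contradiction.

Some maximal minor of these sequences is therefore a nonzero analytic function of $\s$. Let $D_\alpha$ be the derivative of multi-order $\alpha$ in $(\tau,\xi)$, divided by $\alpha!$. By the chain rule, for the same columns $\kk_j$,
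\[
W=\det(D_\alpha\nu_{\kk_j})_{|\alpha|\le d,\;j}\in\mathcal R[[\tau,\xi]]
\]
is nonzero. Let $\omega$ be its order. Enlarge $\mathcal R$ by inverting $\omega!$ and one nonzero coefficient of a monomial $\tau^\omega\xi^\beta$ in $W$.

\emph{Periodicity.} Reduce modulo a maximal ideal $\mathfrak p$ of $\mathcal R$. The residue field $\mathbb F$ has characteristic $\ell>\omega$, and $W$ still has order $\omega$. We claim that
\begin{equation}
\sigma_y^\ell\equiv\mathrm{id}\pmod{\mathfrak p},\qquad y\in\Y.
\label{eq:period}
\end{equation}
Since the $S_y$ commute, $(\sum_yS_y)^\ell=\sum_yS_y^\ell$ in characteristic $\ell$. Also $S_y^\ell=X_y\sigma_y^\ell$, where $X_y=\nu_{\ell e_y}=\rho_y^\ell+O(\tau)$. Hence \eqref{eq:mart} gives
\[
\sum_yX_y=1,\qquad\sum_yX_y\,\sigma_y^\ell\nu_{\kk}=\nu_{\kk}.
\]
Let $\epsilon_y=\sigma_y^\ell(\tau,\xi)-(\tau,\xi)$. Its entries have order at least $\ell$, because $\sigma_y^\ell-1=(\sigma_y-1)^\ell$. Suppose that they do not all vanish, and let $b\ge\ell$ be the least order among the entries of all the $\epsilon_y$. Taylor's formula gives
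\[
\sum_{\alpha\ne0}c_\alpha D_\alpha\nu_{\kk}=0,\qquad c_\alpha=\sum_yX_y\epsilon_y^\alpha.
\]
The terms with $|\alpha|>d$ have order at least $(d+1)b$. By Cramer's rule, each $c_\alpha$ with $1\le|\alpha|\le d$ has order at least $(d+1)b-\omega>db$.

Choose a coordinate in which the order $b$ is attained, and let $\beta_y\in\mathbb F[[\xi]]$ be the coefficient of $\tau^b$ in that coordinate of $\epsilon_y$. Then
\[
\sum_y\rho_y^\ell\,\beta_y^j=0,\qquad j=1,\dots,d.
\]
Let $A$ be the set on which $\beta_y$ takes a given nonzero value. By Vandermonde's determinant, $0=\sum_{y\in A}\rho_y^\ell=(\sum_{y\in A}\rho_y)^\ell$. But $\sum_{y\in A}\rho_y$ is either $1$ or a nonconstant affine function of $\xi$. This contradiction proves \eqref{eq:period}.

\emph{Conclusion.} By \eqref{eq:normal}, $\sigma_y-1$ differs from $\partial/\partial m_y$ by an operator that raises orders by more than $r$. Thus the term of order $r\ell$ in $(\sigma_y-1)^\ell m_z$ is $\partial_y^\ell h_z$. It vanishes modulo $\mathfrak p$ by \eqref{eq:period}. Finally, $\tau^r=1/|\m|$ and $\xi_y=m_y/|\m|-x_y^0$ are power series in $\m-x^0$ over $\mathcal R$. So the Taylor series of $h_z$ at $x^0$ satisfies the hypotheses of Theorem~\ref{th:andre}.
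\end{proof}

\begin{lemma}\label{le:rec}
For each $y$ there are polynomials $c_0,\dots,c_J$, not all zero, such that
\begin{equation}
\sum_{j=0}^Jc_j(\s)\,\nu_{je_y}(\s)=0.
\label{eq:rec}
\end{equation}
\end{lemma}
\begin{proof}
We begin with a dimension count of the kind used by \citet{L88}. Let $\phi(x)=f(x)e^{-|x|}$. By \eqref{eq:score} and Lemma~\ref{le:prime}, the functions $\theta_z\phi/\phi$ lie in a finite extension of $\C(x)$. Fix a basis of this extension. By induction, there is a polynomial $Q$ such that, for $|\alpha|+j\le N$, the coordinates of $Q^N\theta^\alpha(x_y^j\phi)/\phi$ are polynomials of degree $O(N)$. These functions lie in a space of dimension $O(N^d)$, while the number of pairs $(\alpha,j)$ is of order $N^{d+1}$. Hence
\[
\sum_j\tilde c_j(-\theta)(x_y^j\phi)=0
\]
for some polynomials $\tilde c_j$, not all zero.

Let $\chi$ be a smooth function with compact support in $U$ that equals one on a smaller ball. Integrate the last identity against $\chi(x/|x|)\,x^{\s}\prod_z\dd x_z/x_z$, integrate by parts, and divide by $\Gamma(|\s|)M(\s)$. On a smaller cone, the terms involving $1-\chi$ or derivatives of $\chi$ are exponentially small. The left side of \eqref{eq:rec}, with $c_j=\tilde c_j(\s)(|\s|)_j$, is therefore exponentially small there. Shrink $U$ accordingly.

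It remains to show that this quantity is zero. Call an element of $\K[\s]$ \emph{flat} if it is $O(|\s|^{-N})$ for every $N$, locally uniformly for directions in a dense open subset of $U$. Every element of $\K$ has polynomial growth on such a set, as follows from its minimal polynomial over $\C(\rho,u)$ and $u\sim|\s|$. Thus the flat elements form an ideal, which is stable under each $\sigma_z$.

Suppose that this ideal is nonzero. Among the polynomials over $\K$ that represent a nonzero flat element $g$, choose a monic one with the least leading monomial in a graded order. Then $\sigma_zg-g$ is flat and is represented by a polynomial whose monomials are all smaller, so it is zero. Hence $g$ is periodic and flat, which forces $g=0$, a contradiction.
\end{proof}

We now show that $\s$ is algebraic over $\K$, by a difference version of the Kolchin--Ostrowski argument \citep{K68}. Consider the subspace of $\K(\s)^d$ spanned by the gradients at $\s$ of the polynomials over $\K$ that vanish at $\s$. Each $\sigma_z$ maps this subspace into itself, and so fixes its reduced echelon basis. By Lemma~\ref{le:unique}, that basis has entries in $\C$. If $\s$ were not algebraic over $\K$, the subspace would be proper by the Jacobian criterion. Some nonzero $v\in\C^d$ would then be orthogonal to all these gradients.

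Fix $y$ and choose a relation \eqref{eq:rec} for which $\max_j\deg c_j$ is least. Orthogonality gives $\sum_j(\partial_vc_j)\nu_{je_y}=0$, so $\partial_vc_j=0$ for all $j$ by minimality. Let $c_j^\circ$ be the homogeneous component of $c_j$ of degree $\max_i\deg c_i$. By \eqref{eq:cons},
\[
\sum_jc_j^\circ(\s)\,(s_y/|\s|)^j=0.
\]
On a generic line with direction $v$, the coefficients are constant and not all zero. So $s_y/|\s|$ is constant on that line. This says that $v_y|\s|=s_y\sum_zv_z$ identically, and hence $v_y=0$. Since $y$ was arbitrary, $v=0$, a contradiction.

Thus $\trdeg\K(\s)=d$, so $\K(\s)$ is algebraic over $\C(\s)$. Shifting \eqref{eq:rec} gives $\sum_jc_j(\s+\kk)\nu_{\kk+je_y}=0$ for every $\kk$. It follows that finitely many $\nu_{\kk}$ span all the others over $\C(\s)$, and the extension is finite. Each $\sigma_y$ maps $\K(\s)$ into itself and $\C(\s)$ onto itself, so it is an automorphism of $\K(\s)$ by comparison of degrees.

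The irreducible hypersurfaces of $\C^d$ over which the extension ramifies therefore form a finite set that is invariant under $\Z^d$. No hypersurface has a finite orbit, so this set is empty. The complement in $\C^d$ of an algebraic set of codimension at least two is simply connected. Hence $\K(\s)=\C(\s)$, and $\rho$ is rational.\qed

\subsection{Proof of Theorem~\ref{th:weight}}

For $|\kk|\le2$, the number $\nu_{\kk}(\n)$ is a semialgebraic function of the $d$-dimensional variable $(p_n,w_{n+1})$. As in the previous proof, $\trdeg\K_2=d$, and $\rho_1,\dots,\rho_{d-1},u$ is a transcendence basis. Let $B=-u^2\partial C/\partial u$, with the derivative taken in this basis. Differentiating the convergent expansion in Lemma~\ref{le:cov} gives $B=V(\rho)+o(1)$ in the cone.

Let $\partial$ be a derivation of $\K_3$ that vanishes on $\K_2$. We have $\nu_{e_y+e_a+e_b}=\rho_y\sigma_y(\rho_a\rho_b+C_{ab})$, and the entries of $\sigma_y\rho$ belong to $\K_2$. Therefore
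\[
\partial\nu_{e_y+e_a+e_b}=\lambda_y\,\sigma_yB_{ab},\qquad\lambda_y=\rho_y\,\partial(1/\sigma_yu).
\]
The left side is symmetric in $y$ and $a$, so $\lambda_y\sigma_yB_{a\cdot}=\lambda_a\sigma_aB_{y\cdot}$. Along the ray through $x\in U$, the two row vectors tend to $x_a(e_a-x)$ and $x_y(e_y-x)$. For $a\ne y$ these limits are linearly independent, because $d\ge3$. The two rows are thus independent over $\K_3$, so all the $\lambda_y$ vanish and $\partial=0$.

It follows that $\K_3$ is algebraic over $\K_2$. The field $\K_{j+1}$ is generated by $\rho$ and the fields $\sigma_y\K_j$. If $\K_j$ is algebraic over $\K_2$, then $\sigma_y\K_j$ is algebraic over $\sigma_y\K_2\subseteq\K_3$. By induction, $\trdeg\K=d$, and the previous subsection shows that $\rho$ is rational.\qed

\subsection{Proof of Proposition~\ref{pr:forest}}

We analyse the poles of the function supplied by Theorem~\ref{th:ore}. Selecting an extreme translate of a pole is a standard device for hypergeometric terms; see \citet{AP02}.

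A \emph{gamma quotient} is a finite product $G(z)=\prod_i\Gamma(z+a_i)/\Gamma(z+b_i)$. Its \emph{exponent} is $c=\sum_i(a_i-b_i)$, and $G(z+1)/G(z)=1+c/z+O(z^{-2})$. Its poles have bounded orders and real parts bounded above. If it is not rational, it has infinitely many poles, since some class modulo $\Z$ then contains more of the $a_i$ than of the $b_i$.

Let $I$ be a finite set. For $A\subseteq I$, put $s_A=\sum_{y\in A}s_y$, and let $H_A\subset\C^I$ be spanned by the vectors $e_y-e_z$ with $y,z\in A$. A \emph{term} on an irreducible variety $L\subset\C^I$ is a function
\[
F=R\prod_vG_v(v\cdot\s).
\]
Here $R\ne0$ is rational, the $G_v$ are finitely many gamma quotients, and each $v$ is an integer vector with $v\cdot\s$ nonconstant on $L$. We call $F$ \emph{$A$-harmonic} if $L+H_A=L$ and
\begin{equation}
\sum_{y\in A}s_yF(\s+e_y)=0\qquad\text{for }\s\in L-e_a,\ a\in A.
\label{eq:harm}
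\end{equation}
If $L$ is a coset of $H_A$, the \emph{leading part} of $F$ is $F^\circ(x)=R^\circ(x)\prod_v(v\cdot x)^{c_v}$, for $x\in H_A$. Here $R^\circ$ is the top homogeneous part of $R$ and $c_v$ is the exponent of $G_v$. The choice of branches changes $F^\circ$ only by a constant factor.

For $F$ an $A$-harmonic term on such a coset, divide \eqref{eq:harm} by $F(\s+e_a)$ and let $\s\to\infty$ in a generic direction $x\in H_A$. The limit is $s_A+\partial_x\log F^\circ(x)=0$. By Euler's identity,
\begin{equation}
s_A=1-\deg F^\circ\qquad\text{on }L.
\label{eq:index}
\end{equation}
This also holds for $|A|=1$, with degree zero.

\begin{lemma}\label{le:pole}
Let $F$ be an $A$-harmonic term on an affine space $L$. Suppose that $F$ has a pole along an irreducible hypersurface $Z$ with $Z+H_A\ne Z$, and that at most one nonrational factor $G_v$ has $v\cdot\s$ constant on $Z$. Then $Z$ is a level set of $s_D$ for some nonempty $D\subsetneq A$. On some level set of $s_D$, the leading Laurent coefficient of $F$ is a $D$-harmonic term.
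\end{lemma}
\begin{proof}
The translates of $Z$ by $H_A\cap\Z^I$ are indexed by a nonzero quotient of that lattice. The quotient is torsion-free, because a variety invariant under a translation is invariant under the line it spans. Either finitely many translates are poles, or the quotient is $\Z$ and the poles lie in a half-line. In both cases the quotient has a total group order for which the poles of maximal order have a greatest element. Replace $Z$ by this translate.

Let $D$ consist of those $a\in A$ for which $e_y-e_a\ge0$ in the quotient for all $y\in A$. Then $\emptyset\ne D\subsetneq A$ and $Z+H_D=Z$. For $a\in D$, the summands of \eqref{eq:harm} with $y\notin D$ have poles of lower order along $Z-e_a$. So the leading coefficient of $F$ along $Z$, taken with respect to a defining polynomial of $Z$, is a $D$-harmonic term.

Outside a countable union of proper subvarieties of $Z$, this coefficient restricts to a term on each coset of $H_D$. Its degree there belongs to a fixed countable set. By \eqref{eq:index}, so does the value of $s_D$. Hence $s_D$ is constant on $Z$. It is not constant on $L$, so $Z$ is a level set.
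\end{proof}

Two subsets $B,N$ of $I$ \emph{cross} if $B\cap N$, $B\setminus N$, $N\setminus B$ and $I\setminus(B\cup N)$ are all nonempty.

\begin{lemma}\label{le:tree}
Let $|I|\ge2$ and let $F$ be an $I$-harmonic term on a coset $L$ of $H_I$. Then $F^\circ$ is a finite linear combination of products $\prod_{A\in\mathcal T}x_A^{c_A}$. In each product no two members of $\mathcal T$ cross, and each product is $F^\circ$ times a rational function.
\end{lemma}
\begin{proof}
We use induction on $|I|$. For $|I|=2$, the leading part is a power of one coordinate. Let $|I|\ge3$.

\emph{Normalization.} The multiplication and reflection formulas let us merge factors with proportional arguments. They change $F$ by a periodic factor and $F^\circ$ by a constant, and they preserve \eqref{eq:harm}. Absorb rational factors in $R$. By Lemma~\ref{le:pole}, every pole of $F$ lies on a level set of some $s_B$. We can therefore write
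\[
F=R\mathcal G,\qquad\mathcal G=\prod_{N\in\mathcal N}G_N(s_N),
\]
with each $G_N$ nonrational. The family $\mathcal N$ contains at most one set from each complementary pair, and we choose the singleton when there is one.

\emph{Removing a singleton.} Fix $a$ and write $F=G(s_a)F'$, where $G$ is a gamma quotient with exponent $c$ and no level set of $s_a$ is a zero or a pole of $F'$. By \eqref{eq:harm},
\[
\frac{s_aG(s_a+1)}{G(s_a)}\,F'(\s+e_a)=-\sum_{y\ne a}s_yF'(\s+e_y).
\]
The rational function $zG(z+1)/G(z)$ thus has no poles, so it equals $z+c$. Hence $F'(\s-ce_a)$ is harmonic on $L+ce_a$, with leading part $x_a^{-c}F^\circ$. Singletons cross no set, so we may replace $F$ by this term. In particular, we may assume that $\mathcal N$ contains no singleton.

Keep $\mathcal G$ fixed. By \eqref{eq:index}, all harmonic terms $R\mathcal G$ on $L$ have the same degree. The leading part of a sum of such terms is therefore the sum of their leading parts. Call a pair $a\ne b$ \emph{free} if no member of $\mathcal N$ separates $a$ from $b$.

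\emph{Merging a pair.} Suppose that $a,b$ is free and that $R$ is polynomial in the direction $e_a-e_b$. Expand
\[
F=\sum_j(s_a)_j\,F_j(\s'),
\]
where in the $j$th summand $\s'$ is indexed by $I\setminus\{a\}$, with $s_b'=s_a+s_b+j$ and the other coordinates unchanged. Since
\[
s_a(s_a+1)_j+s_b(s_a)_j=(s_a)_j\,(s_a+s_b+j),
\]
each nonzero $F_j$ is $(I\setminus\{a\})$-harmonic, and each nonzero summand is $I$-harmonic. Apply the induction hypothesis to the $F_j$, and add $a$ to every set containing $b$. This creates no crossings and proves the claim for $F$.

\emph{Walls.} Call $N$ a \emph{wall} of $F$ if either
\begin{itemize}
\item[(i)] $N$ or $I\setminus N$ belongs to $\mathcal N$; or
\item[(ii)] $N$ separates a free pair $a,b$, and $R$ is a finite sum $\sum_{\beta\in\C,\,j\ge1}R_{\beta j}(s_N-\beta)^{-j}$, with rational coefficients invariant along $e_a-e_b$.
\end{itemize}
We claim that if $B$ crosses a wall $N$, then no level set of $s_B$ is a pole of $F$. Otherwise, Lemma~\ref{le:pole} gives a level set $Z$ of $s_B$ on which the leading coefficient $F^*$ is $D$-harmonic, with $D=B$ or $D=I\setminus B$.

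If $s_A$ and $s_N$ have the same level sets in $Z$, then $1_A=\lambda1_N+\mu1_B+\text{constant}$, with $\lambda\ne0$. Checking the four cells formed by $B$ and $N$ gives $\mu=0$. So $A=N$ or $A=I\setminus N$.

The term $F^*$ has a pole on a level set $Z'$ of $s_N$ in $Z$. In case (i), the gamma factor belonging to $N$ has infinitely many poles, no other gamma factor shares its level sets, and the rational factor cancels only finitely many of them. In case (ii), $B$ cannot separate $a$ from $b$, so the leading coefficient of $R$ along $Z$ is again a nonzero sum of the form in (ii). Since $N$ splits $D$, we have $Z'+H_D\ne Z'$. Lemma~\ref{le:pole} applied to $F^*$ shows that $N$ or $I\setminus N$ is contained in $D$. This contradicts crossing and proves the claim.

\emph{Reduction to a pair.} We use a second induction, on the size of a smallest wall $N$, taking $N=I$ if there is no wall. If $N=\{a\}$, it is of type (ii). After removing the singleton $a$, the rational factor is polynomial along $e_a-e_b$, and we can merge that pair.

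If $|N|\ge2$, choose distinct $a,b\in N$. By the claim, every pole of $F$ that is not parallel to $e_a-e_b$ is a level set of $s_B$ for some $B\subsetneq N$. By minimality of $N$, the pair $a,b$ is free. Partial fractions along $e_a-e_b$ give $R=R_0+\sum_BR_B$. Here $R_0$ is polynomial in that direction, and $R_B$ has the form in (ii) for a set $B\subsetneq N$, with complementary sets counted once. Dividing \eqref{eq:harm} by $\mathcal G(\s+e_b)$ gives
\[
s_a\{R(\s+e_a)-R(\s+e_b)\}+(s_a+s_b)R(\s+e_b)+\sum_{y\ne a,b}\phi_y\,R(\s+e_y)=0,
\]
where the $\phi_y$ are rational and invariant along $e_a-e_b$. The operator on the left preserves polynomials in that direction. It also preserves the fractions of form (ii) for each $B$, because for them the difference in braces is $O(s_a^{-2})$. By uniqueness of partial fractions, $R_0\mathcal G$ and each $R_B\mathcal G$ are harmonic or zero. The first is treated by merging $a,b$, and each of the others has the smaller wall $B$.
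\end{proof}

We can now prove the proposition. For a tree $\mathcal T$, put $c_A=0$ for $A\notin\mathcal T$ and $\gamma_A=\sum_{B\subseteq A}c_B$. Successive Dirichlet integrals give, when all the $s_y$ are large,
\begin{equation}
\int p^{\s}\prod_{A\in\mathcal T}p(A)^{c_A}\frac{\dd p}{\prod_yp(y)}
=\frac{\prod_y\Gamma(s_y)}{\Gamma(|\s|+\gamma_{\Y})}\prod_{\emptyset\ne A\subsetneq\Y}\frac{\Gamma(s_A+\gamma_A)}{\Gamma(s_A+\gamma_A-c_A)}.
\label{eq:integral}
\end{equation}
Changing the $c_A$ by integers multiplies the right side by a rational function. So, for a forest, $\sigma_yM/M$ is rational for large $\s$, and hence everywhere by analyticity and continuity.

Conversely, suppose that the rule is rational. Then $\K\subseteq\C(\s)$, so Lemma~\ref{le:density} applies. Apply Theorem~\ref{th:ore} to $g_y=|\s|\rho_y/s_y$. By the multiplication and reflection formulas, we may assume that any two of the vectors $v$ are equal or nonproportional. Let $j_v$ be the net number of gamma factors with vector $v$. Since $g_y\to1$ in the cone,
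\[
\mu_y\prod_v(v\cdot x)^{j_vv_y}=1,\qquad y\in\Y.
\]
Unique factorization gives $j_v=0$ and $\mu_y=1$, so $\Psi$ is a term.

Take $I=\Y\cup\{0\}$ and regard $\Psi$ as a function on $\{s_I=1\}$. The identity $\sum_ys_yg_y=|\s|$ says that $\Psi$ is $I$-harmonic. By \eqref{eq:second}, $\Psi^\circ$ is proportional to $f$. In Lemma~\ref{le:tree}, replace each set containing $0$ by its complement, using $x_A=-x_{I\setminus A}$ on $H_I$. Noncrossing sets then become nested or disjoint. Any two of the products have a rational ratio, so their exponents differ by integers. The exponents are real, since modulo integers they are residues of the real rational form $\dd\log f$. Taking real parts of the coefficients, we see that on $U$ the prior density agrees with a function $\pi^*$ of the form \eqref{eq:forest}.

Finally, let $M^*(\s)=\int p^{\s}\pi^*(p)\,\dd p$, integrating over the whole simplex, with all the $s_y$ large. In a smaller cone, $M^*/M-1$ is exponentially small. The functions $\sigma_yM^*/M^*$ and $\rho_y$ are rational, the first by \eqref{eq:integral}, so they coincide. Hence $M^*/M$ is periodic, and therefore equal to one. For large $N$, the finite measures $\prod_yp(y)^N\,\Pi(\dd p)$ and $\prod_yp(y)^N\pi^*(p)\,\dd p$ thus have the same moments. So $\pi^*$ is the density of $\Pi$.\qed

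\subsection{Proof of Corollary~\ref{cor:none}}

By Theorems~\ref{th:memory} and~\ref{th:weight} and Proposition~\ref{pr:forest}, it suffices to show that these priors are not forests. A forest has a nonzero analytic density on the open simplex, so it has full support. The support of the Poisson mixture is the closed convex hull of the censored Poisson laws. It has an interior point, because the $d$ cell probabilities are linearly independent functions of the rate. It omits the point mass at the count one. This proves $(a)$. For $(b)$, the gradient of the log density is rational for a forest, and it is not rational for a logistic normal prior.\qed

\subsection{Proof of Corollary~\ref{cor:mad}}

By \eqref{eq:bayes}, at integer points $C_{yz}=w_{n+1}\rho_y\{k(z\mid y;\rho)-\rho_z\}$. The weight cancels in $(u+1)C=C\tr V(\rho)/\tr C$. By Lemma~\ref{le:unique}, the entries of $(u+1)C$ are therefore algebraic over $\C(\rho)$, so their expansions do not involve $u$. Lemma~\ref{le:cov} gives $(u+1)C=V(\rho)$, that is,
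\[
\sigma_y\rho=\frac{u\rho+e_y}{u+1}.
\]
For $y\ne z$, the vectors $\rho,e_y,e_z$ are linearly independent because $d\ge3$. Comparing their coefficients in $\sigma_y\sigma_z\rho=\sigma_z\sigma_y\rho$ gives $\sigma_yu=\sigma_zu=u+1$. Hence $\sigma_y\m=\m+e_y$. By continuity, $p_n=\{\m(0)+\n\}/\{u(0)+n\}$, which is the Dirichlet rule.\qed

\end{document}
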